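# CONCAVE POLYNOMIALS NONNEGATIVE ON A POLYTOPE AND EXACT SEMIDEFINITE RELAXATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be a polytope with $m$ facets. We prove that every polynomial of degree at most $d$ that is concave and nonnegative on $P$ has a Putinar representation of degree at most $(md/\delta)^C$. Here $C$ is an absolute constant, and $\delta$ is the least nonzero distance from a vertex to a facet hyperplane, relative to the width of $P$ normal to that facet. The bound does not involve the coefficients of the polynomial, which may vanish on any number of faces. Hence the standard semidefinite relaxations of concave polynomial minimization over $P$ are exact at an order known in advance. For a box or a simplex this order is polynomial in the dimension and the degree. Positive powers of $m$ and of $1/\delta$ are necessary, even for quadratics.

## 1. Introduction

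We study the polynomials $p$ that are concave and nonnegative, possibly with zeros, on a polytope

$$P:=\{x\in\mathbb R^n \mid \ell_j(x)\ge0,\ j=1,\dots,m\}.\tag{1.1}$$

We look for a representation

$$p=\sigma_0+\sum_{j=1}^m\sigma_j\ell_j,\qquad \sigma_0,\dots,\sigma_m\ \text{sums of squares},\tag{1.2}$$

whose degree can be fixed before the coefficients of $p$ are known.

The question comes from Lasserre [10], who proved such a degree bound for polynomials nonnegative on a grid. Since a concave polynomial attains its minimum at a vertex, he deduced representations of concave polynomials on a box and on a simplex [10, (4.6), (4.10)]. Their weights, however, are *differences* of sums of squares, that is, arbitrary polynomials. They certify nonnegativity at the vertices only. Can the negative squares be removed while the degree stays bounded?

We show that they can, on every polytope. Scale the $\ell_j$ so that $\max_P\ell_j=1$, and let $\delta$ be the least positive value of an $\ell_j$ at a vertex. If $p$ has degree at most $d$, then (1.2) holds in degree $(md/\delta)^C$ for an absolute constant $C$ (Theorem 4.2). Thus the relaxations of [9] for the problem

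$$\mathbb P\ \to\ p^*:=\min_{x\in P}p(x),$$

with $p$ concave on $P$, are exact at one order for all objectives of degree at most $d$. We do not optimize $C$.

For strictly positive polynomials, (1.2) follows from Putinar [14] and Jacobi and Prestel [6]. The known degree bounds [1, 2] tend to infinity as $\min_Pp$ tends to zero. When $p$ has zeros, Nie [13] obtains (1.2) under constraint qualification, strict complementarity and second order sufficiency. Huang [5] recently made that result effective, with a bound that depends on the margins in these conditions and on the separation of the minimizers. Kriel and Schweighofer [8] give uniform bounds for families with uniform margins. Concave problems have no such margins. Whole faces may be optimal, vertices may be degenerate, and their values may be arbitrarily close.

Closer to our setting, Burgdorf, Scheiderer and Schweighofer [3, Theorem 7.8] represent certain polynomials that vanish on a face of a polytope. They use products of the $\ell_j$ and give no degree bound. Tawarmalani [17] constructs a different finite hierarchy for concave minimization, from rational barycentric coordinates. Representations with products do not yield (1.2): on the unit square, $x_1x_2$ has no representation (1.2) at all [7].

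The main obstacle is that an error proportional to some $\ell_j$ cannot in general be absorbed, however small it is [3, Remark 3.9]. The weights must therefore reproduce the Lagrange multipliers exactly on every optimal face, and to the right relative accuracy on every nearly optimal face. We obtain such weights from a Lipschitz property of the square roots of the tangent planes of $p$.

Section 2 fixes the notation. In Section 3 we construct the weights. Section 4 contains the representation, its consequences for $\mathbb P$, and the lower bounds. A selection result is proved in the Appendix.

## 2. Notation and definitions

The polytope (1.1) has nonempty interior and one inequality per facet, with $\max_P\ell_j=1$. Put $\ell_0:=1$, $[m]:=\{1,\dots,m\}$, and $\ell^J:=\prod_{j\in J}\ell_j$. Let

$$\mathcal Q_N:=\Big\{\sum_{j=0}^m\sigma_j\ell_j\ \Big|\ \sigma_j\text{ a sum of squares},\ \deg(\sigma_j\ell_j)\le N\Big\}.$$

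This convex cone is closed because $P$ has interior points [12, Chapter 4]. By Farkas' lemma, every affine $T\ge0$ on $P$ equals $\sum_{j=0}^m c_j\ell_j$ for some $c\ge0$. We call $c$ a *Farkas vector* of $T$.

By John's theorem we may choose coordinates in which $P$ contains the unit ball and lies in the ball of radius $n$, both centered at $0$. Then $|\nabla\ell_j|\le1$ and $\ell_j(0)\ge1/(n+1)$. Note that $n<m$.

### 2.1. Constants

Fix $d\ge2$. The letter $K$ denotes a number $(md/\delta)^C$ with $C$ absolute, and $E$ denotes a number $e^K$. Both may change from one occurrence to the next. In an implication, the exponent in the conclusion may depend on the exponent in the hypothesis.

A polynomial of degree at most $K$ is

- *moderate* if its coefficients have modulus at most $E$;
- *tame at* $a\in P$ if its modulus is at most $K$ on the complex ball of radius $1/K$ about $a$.

Tame polynomials are moderate, by Cauchy's estimates.

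For $\alpha,\beta,h\ge0$ we have, with a change of $K$,

$$|\sqrt\alpha-\sqrt\beta|\le Kh\iff|\alpha-\beta|\le Kh(\sqrt\alpha+h).\tag{2.1}$$

If $S$ is compact and convex and $u\in S-S$, Markov's inequality on segments gives

$$\max_S|\partial_uf|\le4(\deg f)^2\max_S|f|.\tag{2.2}$$

### 2.2. Faces

The parameter $\delta$ enters through the following lemma. Similar estimates appear in Garber and Hazan [4].

**Lemma 2.1.** *(a) Let $G$ be the smallest face containing a nonempty set $V$ of vertices. Every unit vector parallel to $G$ lies in $(m/\delta)(G-G)$. Moreover $\max_GT\le(m/\delta)\max_VT$ for every affine $T\ge0$ on $P$.*

*(b) Let $a\in P$, $0<\rho\le\delta/(2m)$, and $Z:=\{j\in[m]\mid\ell_j(a)\le\rho\}$. There is $y\in P$ with $\ell_j(y)=0$ for all $j\in Z$ and $|y-a|\le2nm\rho/\delta$.*

*Proof.* (a) For each $j\in[m]$ such that $\ell_j$ does not vanish on $G$, choose a vertex in $V$ at which $\ell_j\ge\delta$. The average $g$ of these vertices satisfies $\ell_j(g)\ge\theta:=\delta/m$ for all such $j$. Hence $g+\theta u\in G$ for every unit vector $u$ parallel to $G$. Also $(g-\theta x)/(1-\theta)\in G$ for $x\in G$, so $T(g)\ge\theta T(x)$.

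(b) Write $a$ as a convex combination of vertices. Those at which some $\ell_j$ with $j\in Z$ is positive carry total weight at most $m\rho/\delta\le1/2$. Take for $y$ the weighted average of the others. □

### 2.3. Multipliers of affine functions

For affine $T\ge0$ on $P$ and $0\le j\le m$, put

$$w_j(T):=\min\{T(v)/\ell_j(v)\mid v\text{ a vertex},\ \ell_j(v)>0\}.$$

This is the largest $c$ with $c\ell_j\le T$ on $P$. So every Farkas vector satisfies $c_j\le w_j$, and on $P$

$$w_j\ell_j\le T\le\sum_{i=0}^mw_i\ell_i,\qquad \sqrt{w_j}\,\ell_j\le\sqrt T.\tag{2.3}$$

Let $h(T,T')$ be the maximum of $|\sqrt T-\sqrt{T'}|$ over the vertices. Then

$$\big|\sqrt{w_j(T)}-\sqrt{w_j(T')}\big|\le h(T,T')/\sqrt\delta.\tag{2.4}$$

**Lemma 2.2.** *Let $f$ be affine, with $|f|\le\sqrt T$ at the vertices.*

*(a) If $f\ge0$ on $P$, then $w_j(f)\le\sqrt{w_j(T)/\delta}$.*

*(b) In all cases, $f=\sum_{j=0}^mb_j\sqrt{w_j(T)}\,\ell_j$ with $|b_j|\le K$.*

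*Proof.* For (a), evaluate at a vertex that attains $w_j(T)$. For (b), put $R:=\delta^{-1/2}\sum_j\sqrt{w_j(T)}\,\ell_j$. By (2.3), $\sqrt T\le R\le K\sqrt T$ at the vertices. Take a Farkas vector of $f+R$ and bound it by (a). □

**Proposition 2.3.** *To each affine $T>0$ on $P$ one can assign numbers $s_0(T),\dots,s_m(T)>0$ such that*

$$T=\sum_{j=0}^ms_j^2\ell_j,\qquad \frac{w_j}{2m+2}\le s_j^2\le w_j,\qquad|s_j(T)-s_j(T')|\le K\,h(T,T').$$

The proof is in the Appendix.

### 2.4. Certified bounds

For $c>0$, write $\langle f\rangle_N\le c$ if $2\deg f\le N$ and $c^2-f^2\in\mathcal Q_N$. These bounds add under sums. They multiply under products, and the indices $N$ then add. This follows from the identities

$$(c_1+c_2)^2-(f_1+f_2)^2=(c_1+c_2)\sum_{i=1}^2\frac{c_i^2-f_i^2}{c_i}+\frac{(c_2f_1-c_1f_2)^2}{c_1c_2},$$

$$c_1^2c_2^2-f_1^2f_2^2=c_2^2(c_1^2-f_1^2)+f_1^2(c_2^2-f_2^2).$$

Since $n\pm x_i\in\mathcal Q_1$, the Markov–Lukács theorem gives, for a univariate polynomial $\phi$,

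$$\langle\phi(x_i)\rangle_{2\deg\phi+1}\le\max_{[-n,n]}|\phi|.\tag{2.5}$$

In particular $\langle A\rangle_K\le E$ for moderate $A$. Finally, if $\langle f\rangle_N\le c$, then

$$c(g_1^2+g_2^2)\pm2fg_1g_2=\frac{(cg_1\pm fg_2)^2+(c^2-f^2)g_2^2}{c}\in\mathcal Q_{N+2\max\deg g_i}.\tag{2.6}$$

## 3. The multipliers associated with a concave polynomial

In this section $p$ has degree at most $d$ and is concave and strictly positive on $P$. No estimate depends on $\min_Pp$. For $y\in P$ let

$$T_y(x):=p(y)+\nabla p(y)\cdot(x-y),\qquad q_y:=T_y-p.$$

Then $q_y$ is convex on $P$, $q_y(y)=0$, and $0\le q_y\le T_y$ on $P$. We write $w_j(y)$ and $s_j(y)$ for $w_j(T_y)$ and $s_j(T_y)$. By (2.3), $w_j(y)\ell_j(y)\le p(y)$.

### 3.1. Tangent planes

**Lemma 3.1.** *For $x,y,z\in P$ and all $j$, each of*

$$\big|\sqrt{T_x(z)}-\sqrt{T_y(z)}\big|,\qquad\big|\sqrt{w_j(x)}-\sqrt{w_j(y)}\big|,\qquad|s_j(x)-s_j(y)|$$

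*is at most $K\sqrt{T_y(x)}$.*

*Proof.* Put $\Delta:=T_y(x)$ and $y_t:=y+t(x-y)$. Then

$$\frac{d}{dt}T_{y_t}(z)=-\nabla^2q_y(y_t)[x-y,\ z-y_t].$$

By convexity, $q_y\le\Delta$ on the segment $[y,x]$, and $q_y\le\max(\Delta,T_y(z))$ on the triangle with vertices $x,y,z$. The Hessian of $q_y$ is positive semidefinite. So Cauchy–Schwarz and (2.2) bound the derivative by $16d^4\sqrt{\Delta\max(\Delta,T_y(z))}$. Integrating and using (2.1) gives the first bound. The other two follow from (2.4) and Proposition 2.3. □

For $y\in P$ put

$$\psi_0^y:=\sqrt{p(y)},\qquad\psi_j^y:=\sqrt{w_j(y)}\,\big(\ell_j-\ell_j(y)\big)\quad(j\in[m]).$$

**Lemma 3.2.** *(a) If $\deg f\le K$ and $|f|\le K\sqrt{T_y}$ on $P$, then $f=\sum_{j=0}^mA_j\psi_j^y$ with the $A_j$ tame at $y$.*

*(b) $q_y=\sum_{i,j=1}^mA_{ij}\psi_i^y\psi_j^y$ with the $A_{ij}$ tame at $y$.*

*Proof.* For $\omega\ge\min_PT_y$, let $G(\omega)$ be the smallest face containing the vertices at which $T_y\le\omega$. These faces form a chain. Choose an orthonormal basis $e_1,\dots,e_n$ such that the direction space of each $G(\omega)$ is spanned by an initial segment of it. Let $\omega_i$ be the least $\omega$ with $\dim G(\omega)\ge i$, and put $t_i:=e_i\cdot(x-y)$.

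Let $v_0$ be a vertex minimizing $T_y$. The function $\sqrt{\omega_i}\,e_i\cdot(x-v_0)$ vanishes at the vertices where $T_y<\omega_i$. At the other vertices its modulus is at most $2n\sqrt{T_y}$. Apply Lemma 2.2(b) and subtract the value at $y$. This gives

$$\sqrt{\omega_i}\,t_i=\sum_{j=1}^mb_{ij}\psi_j^y,\qquad|b_{ij}|\le K.\tag{3.1}$$

Let $C_i$ be the convex hull of $y$ and $G(\omega_i)$. By Lemma 2.1(a), the vectors $e_1,\dots,e_i$ lie in $K(C_i-C_i)$, and $T_y\le K\omega_i$ on $G(\omega_i)$.

(a) On $C_i$ we have $|f|\le K(\psi_0^y+\sqrt{\omega_i})$. Expand $f$ in the variables $t$. By repeated use of (2.2), the coefficient of a monomial $t^\alpha$ whose largest index is $i$ has modulus at most $K^{|\alpha|+1}(\psi_0^y+\sqrt{\omega_i})$. Split this term into a multiple of $\psi_0^y$ and a multiple of $\sqrt{\omega_i}\,t_i$, and use (3.1). The constant term is at most $K\psi_0^y$. The resulting $A_j$ have coefficients at most $K^{s+1}$ in degree $s$. There are at most $n^s$ monomials of degree $s$, so the $A_j$ are tame.

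(b) By convexity, $0\le q_y\le K\omega_i$ on $C_i$. For $k\le i$ we therefore have, on $C_k$,

$$|\partial_{e_i}\partial_{e_k}q_y|\le\big(\partial_{e_i}^2q_y\cdot\partial_{e_k}^2q_y\big)^{1/2}\le K\sqrt{\omega_i\omega_k}.$$

Suppose the two largest indices of $t^\alpha$, counted with multiplicity, are $i\ge k$. By (2.2) on $C_k$, its coefficient in $q_y$ has modulus at most $K^{|\alpha|}\sqrt{\omega_i\omega_k}$. As $q_y$ has no constant or linear term, we conclude as in (a). □

### 3.2. A partition of unity

For $J\subset[m]$ put

$$W_J(y):=p(y)+\sum_{j\in J}w_j(y),\qquad W_J:=\min_{y\in P}W_J(y),\qquad f_J:=\sqrt{W_J}\,\ell^J.$$

Let $v_J\in P$ attain the minimum. Let $\mu_J$ be the largest number in $[0,1]$ such that

$$\mu_J^2\,T_y(v_J)\le W_J(y)\qquad\text{for all }y\in P.\tag{3.2}$$

The next identity is the key algebraic step. Its degree is polynomial, although $P$ may have exponentially many nearly optimal faces.

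**Proposition 3.3.** *There are moderate polynomials $A_J$ with $\sum_{J\subset[m]}A_J\,(\mu_J\ell^J)^2=1$.*

*Proof.* Fix $J$, and write $\mu:=\mu_J$ and $v:=v_J$. We claim that

$$1=\mu A+\sum_{j\in[m]\setminus J}A_j\ell_j\qquad\text{with }A,A_j\text{ moderate}.\tag{3.3}$$

This is trivial if $\mu\ge1/2$. Otherwise equality holds in (3.2) at some $z\in P$. Put $\Delta:=T_z(v)$. Then $W_J(v)\le W_J(z)=\mu^2\Delta$, so

$$p(y)\le\mu^2\Delta\quad\text{and}\quad w_j(y)\le\mu^2\Delta\qquad(y\in\{v,z\},\ j\in J).\tag{3.4}$$

Let $u:=v-z$. The function $q_z-q_v$ is affine, and

$$\partial_u(q_z-q_v)=q_z(v)+q_v(z)\ge\Delta-p(v)\ge\Delta/2.$$

By Lemma 3.1, $T_v(z)\le K\Delta$. Hence (2.3) gives $|\partial_u\psi_j^y|\le K\sqrt\Delta$ for $y\in\{v,z\}$. Now differentiate the expressions of Lemma 3.2(b) for $q_z$ and $q_v$. We find that $1$ is a sum of moderate multiples of products of one or two of the functions

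$$\psi_j^y/\sqrt\Delta\qquad(y\in\{v,z\},\ j\in[m]).\tag{3.5}$$

These functions may have large coefficients, so we restrict them to a face. Let $G$ be the smallest face containing the vertices at which $T_z\le\Delta$. Such vertices exist by (3.4). Let $\Pi$ be the orthogonal projection onto the affine hull of $G$, and let $I$ be the set of $i$ such that $\ell_i$ vanishes on $G$. We have three facts.

- If $i\in I$, then $w_i(z)\ge\Delta$. So $I\cap J=\emptyset$, by (3.4).
- On $G$, both $T_z$ and $T_v$ are at most $K\Delta$, by Lemmas 2.1(a) and 3.1. So $w_j(y)\le K\Delta$ for $j\notin I$ and $y\in\{v,z\}$.
- Each $\ell_j\circ\Pi-\ell_j$ is a linear combination of the $\ell_i$, $i\in I$, with coefficients at most $K$ in modulus. This is Lemma 2.2(b) with $T=\sum_{i\in I}\ell_i$.

Compose our identity with $\Pi$. A function (3.5) becomes

$$\sqrt{w_j(y)/\Delta}\;(\ell_j\circ\Pi)-\sqrt{w_j(y)/\Delta}\;\ell_j(y).$$

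The subtracted constant is at most $\sqrt{p(y)/\Delta}\le\mu$. The first term is zero if $j\in I$, and is $\mu$ times a moderate polynomial if $j\in J$. For all other $j$ it is a combination of the $\ell_i$, $i\in[m]\setminus J$, with coefficients at most $K$ in modulus. So every factor is moderate and has the form of the right side of (3.3). This proves the claim.

Raise (3.3) to the power $m+2$. Every term is then divisible by $\mu^2$ or by some $\ell_j^2$ with $j\notin J$. Multiplying by $(\ell^J)^2$ gives

$$(\ell^J)^2=A'(\mu_J\ell^J)^2+\sum_{j\in[m]\setminus J}A_j'\,(\ell^{J\cup\{j\}})^2$$

with moderate coefficients. Start from $J=\emptyset$ and substitute repeatedly. The process ends after at most $m+1$ rounds, so the coefficients remain moderate. □

### 3.3. Polynomial multipliers

**Proposition 3.4.** *There are polynomials $S_1,\dots,S_m$ of degree at most $K$ such that*

$$|S_j(x)-s_j(y)|\le K\sqrt{T_y(x)}\qquad(x,y\in P).$$

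*Proof.* By Lemma 3.1 and the inequality $p\le T_y$, it suffices to prove $|S_j(x)-s_j(x)|\le K\sqrt{p(x)}$.

First put $R_j:=\sum_JA_J(\mu_J\ell^J)^2s_j(v_J)$. We have $\ell^J(x)^2W_J(x)\le(m+1)p(x)$. So Proposition 3.3, Lemma 3.1 and (3.2) give

$$|R_j(x)-s_j(x)|\le E_0\sqrt{p(x)},\qquad1\le E_0\le E.$$

To lower the constant, let $\nu:=\lceil\delta^{-1}\log(2^mE_0)\rceil\le K$, and for $Z\subset[m]$ put

$$\pi_Z:=\prod_{i\in Z}(1-\ell_i)^\nu\prod_{i\in[m]\setminus Z}\big(1-(1-\ell_i)^\nu\big).$$

At each $x\in P$ this is a probability distribution on the sets $Z$. The event $i\notin Z$ has probability at most $\nu\ell_i(x)$.

Call $Z$ *good* if all the $\ell_i$, $i\in Z$, vanish at some vertex $z_Z$, and *bad* otherwise. For bad $Z$ we have $\sum_{i\in Z}\ell_i\ge\delta$ on $P$. So the bad sets have total probability at most $2^me^{-\nu\delta}\le1/E_0$. Define

$$S_j:=\sum_{Z\text{ good}}\pi_Z\,s_j(z_Z)+\sum_{Z\text{ bad}}\pi_Z\,R_j.$$

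The bad sets contribute at most $\sqrt{p(x)}$ to $|S_j(x)-s_j(x)|$. For good $Z$, (2.3) gives $T_x(z_Z)\le w_0(x)+\sum_{i\in[m]\setminus Z}w_i(x)$. Hence

$$\sum_{Z\text{ good}}\pi_Z(x)\,T_x(z_Z)\le(m+1)\nu\,p(x).$$

By Lemma 3.1 and Cauchy–Schwarz, the good sets contribute at most $K\sqrt{p(x)}$. □

## 4. Representation of concave polynomials nonnegative on $P$

### 4.1. Main result

Keep the assumptions of Section 3. For an integer $M$ to be chosen, put

$$\chi(t):=(1-t)^M,\qquad r:=p-\sum_{j=1}^m\chi(\ell_j)^2S_j^2\,\ell_j,\qquad U:=\sum_{J\subset[m]}f_J^2.\tag{4.1}$$

Damping factors like $\chi$ are standard in proofs of Putinar's theorem [16]. The polynomial $U$ will play the role of an order unit, as in [3].

**Lemma 4.1.** *There are $M\le K$ and $\eta\ge1/E$ such that $r_1:=r-\eta U$ has the following properties.*

*(i) $r_1=\sum_{J,J'}A_{JJ'}f_Jf_{J'}$ with the $A_{JJ'}$ moderate.*

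*(ii) For every $a\in P$ there are a vector $\xi$ of at most $m+1$ affine functions, a symmetric polynomial matrix $X$, and a polynomial $g$, all of degree at most $K$, such that*

$$r_1=\xi^{\mathsf T}(I-X)\,\xi.$$

*Each $g\xi_i$ is a moderate multiple of some $f_J$. On a complex ball of radius $1/K$ about $a$, the entries of $X$ and the polynomial $1-g$ have modulus at most $1/(8m+8)$.*

*Proof.* Let $y\in P$, and write $s_j,w_j,\psi_j$ for the quantities attached to $y$. By Proposition 3.4 and Lemma 3.2(a), $B_j:=S_j-s_j$ is a combination of $\psi_0,\dots,\psi_m$ with coefficients tame at $y$. Let $\gamma(t):=(1-\chi(t)^2)/t$. From $p=\sum_{j=0}^ms_j^2\ell_j-q_y$ we get

$$r=\sum_{j=0}^m\gamma(\ell_j)\,s_j^2\ell_j^2\;-\;q_y\;-\;\sum_{j=1}^m\chi(\ell_j)^2\ell_j\,(2s_jB_j+B_j^2).\tag{4.2}$$

(i) We prove this for any $M\le K$ and $\eta\le1$. Take $y=v_J$. By (4.2) and Lemma 3.2(b), $r$ is a quadratic form with moderate coefficients in $\sqrt{p(y)}$ and the functions $\sqrt{w_j}\,\ell_j$, $j\in[m]$.

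We have $p(y)\le W_J$. By Lemma 3.1 and (3.2), for every $x\in P$,

$$\mu_J^2w_j(y)\le2w_j(x)+K\mu_J^2T_x(y)\le K\,W_{J\cup\{j\}}(x).$$

So $\mu_J\ell^J\sqrt{p(y)}$ is a moderate multiple of $f_J$, and $\mu_J\ell^J\sqrt{w_j}\,\ell_j$ is a moderate multiple of $f_{J\cup\{j\}}$. Multiplying $r$ by the identity of Proposition 3.3 proves (i).

(ii) Until $M$ is chosen, the constants $K$ do not depend on it. Put $\rho:=1/M$, take $Z$ and $y$ from Lemma 2.1(b), and let $J:=[m]\setminus Z$. We take $M$ large enough that this lemma applies and that $a$ lies in the inner half of the balls about $y$ supplied by Lemma 3.2. Define

$$\xi_0:=\Big(w_0+\sum_{j\in J}w_j\ell_j(a)\Big)^{1/2},\qquad\xi_j:=\sqrt{w_j/\rho}\;\ell_j\quad(j\in Z).$$

Here $\xi_0$ is a constant, and $\sqrt{w_j}\le\xi_0/\sqrt{\ell_j(a)}\le\xi_0/\sqrt\rho$ for $j\in J$.

Say that a polynomial has *size* $\sigma$ if it is written as a combination of the $\xi_i$ with polynomial coefficients of modulus at most $\sigma$ at $a$.

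- For $j\in[m]$, $\psi_j$ has size $K\sqrt\rho$. Indeed $\psi_j=\sqrt\rho\,\xi_j$ if $j\in Z$, while $|\ell_j(a)-\ell_j(y)|\le K\rho$ if $j\in J$.
- $\psi_0$ has size $K$, because $p(y)\le w_0+\sum_{j\in J}w_j\ell_j(y)\le K\xi_0^2$. Hence each $B_j$ has size $K$.
- $\chi(\ell_j)^2s_j\ell_j$ has size $\sqrt\rho$. This is clear for $j\in Z$. For $j\in J$ it follows from $t\chi(t)^2\le\rho$ on $[0,1]$.

Using $t\chi(t)^2\le\rho$ once more, the last two terms of (4.2) form a quadratic form in $\xi$ whose matrix entries are at most $K\sqrt\rho$ in modulus at $a$.

The first term of (4.2) is a diagonal form in $\xi$, once the indices $j\in J\cup\{0\}$ are grouped into a multiple of $\xi_0^2$. We have $1/e\le\rho\gamma(t)\le2$ for $0\le t\le\rho$, and $1-e^{-2}\le t\gamma(t)\le1$ for $\rho\le t\le1$. By Proposition 2.3, the diagonal entries at $a$ therefore lie between $1/(6m+6)$ and $2$.

Rescale the $\xi_i$ so that these entries become $1$. Then choose $M\le K$, independently of $a$, so large that the remaining matrix has entries at most $1/(24m+24)$ in modulus at $a$. With $M$ fixed, all the coefficient polynomials above are tame at $a$. By Cauchy's estimates, the entries of the whole matrix vary by at most $1/(24m+24)$ on a smaller ball of radius $1/K$.

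Next, $W_{J'}\le p(y)+\sum_{j\in J'}w_j$ for every $J'\subset[m]$. So each $f_{J'}^2$ is a diagonal form in $\xi$ with coefficients tame at $a$. With a suitable $\eta=2^{-m}/K$, subtracting $\eta U$ changes the entries by at most another $1/(24m+24)$. This gives $X$.

Finally put $g:=\ell^J/\ell^J(a)$. It is tame at $a$ and $g(a)=1$, so $1-g$ is as small as required on a ball of radius $1/K$. For every $x\in P$, (2.3) gives $T_x(y)\le W_J(x)$. Hence $w_0\le p(y)\le W_J$, and Lemma 3.1 gives $w_j\le KW_{J\cup\{j\}}$ for $j\in[m]$. So $g\xi_0$ is a moderate multiple of $f_J$, and $g\xi_j$ is a moderate multiple of $f_{J\cup\{j\}}$ for $j\in Z$. □

We can now prove the representation.

**Theorem 4.2.** *There is an absolute constant $C$ with the following property. Let $P$ be a polytope as in Section 2, and let $d\ge2$. Every polynomial $p$ of degree at most $d$ that is concave and nonnegative on $P$ can be written*

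$$p=\sigma_0+\sum_{j=1}^m\sigma_j\ell_j,$$

*where the $\sigma_j$ are sums of squares and every term has degree at most $(md/\delta)^C$.*

*Proof.* The cones $\mathcal Q_N$ are closed and the bound does not depend on $p$. So we may assume $p>0$ on $P$. By (4.1) it suffices to show that $r\in\mathcal Q_K$.

By Lemma 4.1(i) and (2.6),

$$\langle\phi\rangle_N\le c\quad\Longrightarrow\quad cE\,U\pm\phi\,r_1\in\mathcal Q_{N+K}.\tag{4.3}$$

The same holds with $r_1$ replaced by any product $(g\xi_i)(g\xi_j)$ from Lemma 4.1(ii).

*Localization.* Let $\rho'$ be the radius in Lemma 4.1(ii). For $b\in\mathbb R^n$ and $f=\sum_\alpha f_\alpha(x-b)^\alpha$, define the submultiplicative norm $|f|_b:=\sum_\alpha|f_\alpha|\tau^{|\alpha|}$. We can choose $\tau\in[1/K,1]$ so that every $b$ falls under one of two cases.

(A) Some $a\in P$ has $|b-a|\le\rho'/2$. For the data of Lemma 4.1(ii) at $a$, we have $|1-g|_b\le1/4$ and $\sum_j|X_{ij}|_b\le1/4$ for all $i$.

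(B) Some $\ell_j(b)$ is negative, and $z:=1-\ell_j/\ell_j(b)$ satisfies $|z|_b\le1/4$.

Indeed, (A) follows from Cauchy's estimates when $b$ is within $\rho'/2$ of $P$. If $\ell_j(b)\ge-\epsilon$ for all $j$, then $b/(1+(n+1)\epsilon)\in P$, so $b$ is within $n(n+1)\epsilon$ of $P$. Thus every other $b$ has some $\ell_j(b)\le-1/K$, which gives (B).

Let $k\ge1$ be an integer. Until it is chosen, $K$ and $E$ do not depend on it. Let $L=Kk$ bound the degrees of the polynomials $Y_{ij}(H/g)^2$, $1-H^2$ and $z^k$ used below. Put $D:=\lceil9n^2L/\tau^2\rceil$ and

$$\theta_b:=\prod_{i=1}^n\Big(1-\frac{(x_i-b_i)^2}{9n^2}\Big)^D,\qquad b\in[-2n,2n]^n.$$

For $|t|\le3n$ and $0\le s\le L$,

$$|t|^s\Big(1-\frac{t^2}{9n^2}\Big)^D\le|t|^se^{-Lt^2/\tau^2}\le\tau^s.$$

By (2.5) and the sum and product rules, every $f$ of degree at most $L$ therefore satisfies

$$\langle\theta_bf\rangle_{KD}\le|f|_b,\qquad\langle\theta_b^2f\rangle_{KD}\le|f|_b.\tag{4.4}$$

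We claim that, for every $b\in[-2n,2n]^n$,

$$\theta_b^2\,r_1+4^{-k}E\,U\in\mathcal Q_{KD}.\tag{4.5}$$

In case (A), let $t_k$ be the Taylor polynomial of degree $k$ of $\sqrt{1-t}$ at $0$. This use of $t_k$ is classical; see [3, Lemma 4.6]. Put

$$Y:=I-X-t_k(X)^2,\qquad H:=1-(1-g)^k.$$

The moduli of the coefficients of $t_k$ sum to at most $2$, so $|Y_{ij}|_b\le4^{-k}$. Moreover $H/g$ is a polynomial with $|H/g|_b\le4/3$, and $|1-H^2|_b\le3\cdot4^{-k}$. We have

$$r_1=\big|t_k(X)H\xi\big|^2+(H/g)^2\,(g\xi)^{\mathsf T}Y(g\xi)+(1-H^2)\,r_1.$$

Multiply by $\theta_b^2$. The first term is a sum of squares. The other two are absorbed by $4^{-k}EU$, by (4.3) and (4.4).

In case (B), $z-1$ is a positive multiple of $\ell_j$. The polynomial $z^{2k}-1-2k(z-1)$ is nonnegative for all real $z$, so it is a sum of squares. Hence $z^{2k}-1\in\mathcal Q_{2k}$. By (4.4),

$$16^{-k}-\theta_b^2=\big(16^{-k}-\theta_b^2z^{2k}\big)+\theta_b^2(z^{2k}-1)\in\mathcal Q_{KD}.$$

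So $\langle\theta_b^2\rangle_{KD}\le4^{-k}$, and (4.3) gives (4.5).

*Integration.* Let $c_D:=\int_{-3n}^{3n}(1-t^2/9n^2)^{2D}\,dt$, so that $c_D\ge D^{-1/2}$. Then

$$c_D^{-n}\int_{[-2n,2n]^n}\theta_b^2\,db=\prod_{i=1}^n\Theta(x_i)$$

for a univariate polynomial $\Theta$. On $[-n,n]$ it satisfies $0\le\Theta\le1$ and $1-\Theta\le4n\sqrt D\,(8/9)^{2D}$. Telescoping the product gives

$$\Big\langle1-\prod_i\Theta(x_i)\Big\rangle_{KD}\le4n^2\sqrt D\,(8/9)^{2D}.$$

Integrate (4.5) over $b$, and apply (4.3) to this last polynomial. We obtain $r_1+\epsilon U\in\mathcal Q_{KD}$, where

$$\epsilon:=E\Big[(4n\sqrt D)^n\,4^{-k}+4n^2\sqrt D\,(8/9)^{2D}\Big].$$

Since $k\le D\le Kk$ and $\eta\ge1/E$, some $k\le K$ gives $\epsilon\le\eta$. Then $r=(r_1+\epsilon U)+(\eta-\epsilon)U\in\mathcal Q_K$. □

### 4.2. Exact semidefinite relaxations

The relaxation $\mathbb Q_i$ of $\mathbb P$ introduced in [9] minimizes $\mathcal L(p)$ over the linear functionals $\mathcal L$ on polynomials of degree at most $2i$ that satisfy $\mathcal L(1)=1$ and $\mathcal L\ge0$ on $\mathcal Q_{2i}$. Its dual $\mathbb Q_i^*$ maximizes $\lambda$ subject to $p-\lambda\in\mathcal Q_{2i}$.

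**Corollary 4.3.** *Let $p$ be concave on $P$ and of degree at most $d$, and let $2i\ge(md/\delta)^C$. Then*

$$\max\mathbb Q_i^*=\min\mathbb Q_i=p^*.$$

*For every optimal $\mathcal L$, the point $\bar x:=(\mathcal L(x_1),\dots,\mathcal L(x_n))$ is a convex combination of optimal vertices of $P$.*

*Proof.* For the first statement, apply Theorem 4.2 to $p-p^*$ and use weak duality. For the second, note that $\bar x\in P$. By linear programming duality there are convex weights $\lambda_v$ on the vertices with $\sum\lambda_vv=\bar x$, and an affine $T\le p$ at the vertices, such that $T(\bar x)=\sum\lambda_vp(v)$. Theorem 4.2 applies to $p-T$, so $p^*=\mathcal L(p)\ge\sum\lambda_vp(v)$. Hence only optimal vertices have positive weight. □

Suppose that $P=\{x\mid Ax\le b\}$ has integer data, and that all square subdeterminants of $(A\ b)$ have modulus at most $\Gamma$. By Cramer's rule, every nonzero slack at a vertex lies in $[1/\Gamma,\Gamma]$. So $\delta\ge\Gamma^{-2}$, and the exact order is polynomial in $m$, $d$ and $\Gamma$.

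### 4.3. Boxes and simplices

Boxes and simplices have $\delta=1$ and $m\le2n$. The identity $t=t^2+t(1-t)$ converts the linear constraints of a box into the quadratic ones of [10]. We obtain the following answer to the question of the introduction.

**Corollary 4.4.** *There is an absolute constant $C'$ with the following property. Let $p$ have degree at most $d$, where $d\ge2$, and be concave on the box $\prod_{k=1}^n[a_k,b_k]$, with minimum $p^*$ there. Then*

$$p-p^*=\sigma_0+\sum_{k=1}^n\sigma_k\,(x_k-a_k)(b_k-x_k)$$

*with sums of squares $\sigma_k$ of degree at most $(nd)^{C'}$.*

*If instead $p$ is concave on the simplex $\{x\in\mathbb R^n_+\mid\sum x_k=1\}$, with minimum $p^*$ there, then $p-p^*\equiv\sigma_0+\sum_k\sigma_kx_k$ modulo $1-\sum_kx_k$, with the same degree bound.*

### 4.4. Lower bounds

The degree in [10] depends on the size of the grid and not on its points. For general polytopes the geometry cannot be ignored.

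**Proposition 4.5.** *(a) There are pentagons with arbitrarily small $\delta$ on which the concave quadratic $p=x_2-x_1^2$ is nonnegative, and for which $p\in\mathcal Q_N$ implies $N\ge\delta^{-1/4}/6$.*

*(b) For odd $n$ there is a concave quadratic, nonnegative on $[-1,1]^n$, that lies in $\mathcal Q_N$ only if $N\ge n$.*

*Proof.* (a) For $0<\epsilon\le1/2$, take the vertices $v_c:=(c,c^2)$ with $c\in\{-1,-\epsilon,0,\epsilon,1\}$. Then $\epsilon^2/2\le\delta\le2\epsilon^2$. The constraints active at $v_0$ are multiples of $x_2\pm\epsilon x_1$. In a representation of degree $N$, let $\sigma$ be the weight of $x_2+\epsilon x_1$.

Since $p(v_\epsilon)=0$, we have $\sigma(v_\epsilon)=0$. Since $p(v_0)=0$, the weight $\sigma_0$ and the weights of the inactive constraints vanish at $v_0$, together with their gradients. Comparing gradients at $v_0$ then gives $\sigma(v_0)=1/2$.

The pentagon contains the square $0\le x_2\pm x_1\le1$. On this square $p\le x_2\le2(x_2+\epsilon x_1)$, so $0\le\sigma\le2$. Apply Markov's inequality to the Taylor coefficients of $\sigma$ at $v_0$ in the variables $x_2\pm x_1$. This gives

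$$\tfrac12=|\sigma(v_\epsilon)-\sigma(v_0)|\le2\big(e^{4N^2\epsilon}-1\big).$$

Hence $N\ge1/(5\sqrt\epsilon)\ge\delta^{-1/4}/6$.

(b) Take $p=(\sum x_k)^2-1+n\sum(1-x_k^2)$. It is concave, and nonnegative at the vertices. On $\{-1,1\}^n$ we have $1\pm x_k=(1\pm x_k)^2/2$. So $p\in\mathcal Q_N$ expresses $(\sum x_k)^2-1$ on $\{-1,1\}^n$ as a sum of squares of polynomials of degree at most $(N+1)/2$. Laurent [11] proved that degree $(n-1)/2$ does not suffice. □

**Remark 4.6.** Concavity in each variable separately is not enough in Theorem 4.2, as $x_1x_2$ on the unit square shows. Nor can the polytope be replaced by a ball. Let $F(x_1,x_2,x_3)$ be the Motzkin form. For large $c$, the polynomial $F+c(1-|x|^2)$ is concave and nonnegative on the unit ball of $\mathbb R^4$. A representation $\sigma_0+\sigma_1(1-|x|^2)$ would make $F$ a sum of squares on the sphere. The lowest order terms at $(0,0,0,1)$ would then make $F$ a sum of squares of forms, which it is not.

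## 5. Conclusion

Concave polynomials nonnegative on a polytope have representations that are linear in the constraints and have sums of squares as weights. The degree is polynomial in $m$, $d$ and $1/\delta$, and is independent of the coefficients. The exponent given by the proof is large, and we have not determined the true order of growth. In particular, we do not know whether degree $O(n)$ suffices on a box for fixed $d$.

## 6. Appendix

We prove Proposition 2.3. Let $T,T'>0$ on $P$. Write $h:=h(T,T')$, $w_j:=w_j(T)$ and $w_j':=w_j(T')$.

*Moving a Farkas vector.* Let $c$ be a Farkas vector of $T$, and put $\tilde c_j:=(\sqrt{c_j}-h/\sqrt\delta)_+^2$. At a vertex $v$, consider the vectors $\alpha$ and $\tilde\alpha$ with entries $\sqrt{c_j\ell_j(v)}$ and $\sqrt{\tilde c_j\ell_j(v)}$. Then $\tilde\alpha_j\le(\alpha_j-h)_+$. So either $\tilde\alpha=0$, or

$$|\tilde\alpha|\le|\alpha|-h=\sqrt{T(v)}-h\le\sqrt{T'(v)}.$$

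Hence $f:=T'-\sum_j\tilde c_j\ell_j$ is nonnegative on $P$.

We have $0\le c_j-\tilde c_j\le Kh\sqrt{w_j}$. So (2.1) and (2.3) give $f\le Kh\sqrt{T+h^2}$ at the vertices. Also $w_j(T+h^2)\le w_j+h^2/\delta$. By Lemma 2.2(a), any Farkas vector $b$ of $f$ satisfies $b_j\le Kh(\sqrt{w_j}+h)$. Thus $c':=\tilde c+b$ is a Farkas vector of $T'$ with

$$|c_j'-c_j|\le Kh(\sqrt{w_j}+h).\tag{6.1}$$

*A Lipschitz selection.* It follows that

$$\big|c_j'/\sqrt{w_j'}-c_j/\sqrt{w_j}\big|\le Kh.$$

Indeed, if $\sqrt{w_j}\le2h/\sqrt\delta$, both terms are at most $3h/\sqrt\delta$ by (2.4). Otherwise $\sqrt{w_j'}\ge\sqrt{w_j}/2$, and we use (6.1), (2.4) and $c_j\le w_j$.

Consider the compact convex set

$$\mathcal C(T):=\{(c_j/\sqrt{w_j})_{j=0}^m\mid c\text{ a Farkas vector of }T\}.$$

By the above and by symmetry, $\mathcal C(T)$ and $\mathcal C(T')$ are at Hausdorff distance at most $Kh$. The Steiner point of a compact convex subset of $\mathbb R^{m+1}$ belongs to that set, and is $(m+1)$-Lipschitz for the Hausdorff distance [15, §1.7]. Multiply the coordinates of the Steiner point of $\mathcal C(T)$ by $\sqrt{w_j}$. This gives a Farkas vector $c^0(T)$, and $c^0(T)$, $c^0(T')$ satisfy (6.1).

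*The lower bound on $s_j$.* Put

$$T_1:=T-\frac1{2m+2}\sum_{j=0}^mw_j\ell_j,\qquad s_j(T)^2:=\frac{w_j}{2m+2}+c_j^0(T_1).$$

By (2.3), $T/2\le T_1\le T$. The vector $(s_j^2)$ is a Farkas vector of $T$, so $w_j/(2m+2)\le s_j^2\le w_j$.

By (2.1), (2.3) and (2.4), $h(T_1,T_1')\le Kh$. Therefore

$$|s_j(T)^2-s_j(T')^2|\le Kh(\sqrt{w_j}+h)\le Kh\,(s_j(T)+h).$$

A last use of (2.1) gives $|s_j(T)-s_j(T')|\le Kh$. □
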